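# Deterministic Correlation Clustering with a Conditionally Optimal Ratio in Constantly Many Parallel Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen-Addad, Lattanzi, Mitrović, Norouzi-Fard, Parotsidis and Tarnawski showed that correlation clustering has a randomized constant-factor approximation in $O(1)$ rounds of massively parallel computation (MPC) with sublinear memory per machine. We give a *deterministic* $O(1)$-round algorithm with ratio $4/3+\varepsilon$ and smaller total memory. To our knowledge, no deterministic constant-round algorithm with near-linear total memory was known for any constant ratio. We also show that, under the 1-vs-2 cycles conjecture, no algorithm reaches ratio $4/3-\varepsilon$ in $o(\log\log n)$ rounds, even with randomness and polynomial total memory.

## 1 Introduction

Correlation clustering [BBC04] asks for a partition of the vertices of a graph that minimizes the number of edges between clusters plus the number of non-edges inside clusters. The Pivot algorithm gives ratio 3 [ACN08], and the best known ratios come from the *cluster LP*. Cao et al. [CCL+24] rounded this LP within $1.485$ and showed that its integrality gap is at least $4/3$. García-Soriano and Schohn [GS26] obtained $1.3865+\varepsilon$ in deterministic polynomial time. Azizeddin and Kipouridis [AK27] proved that the gap is exactly $4/3$, and reached $4/3-10^{-63}$ with a semidefinite program. Their algorithms are sequential and randomized.

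The first constant-round parallel algorithm is due to Cohen-Addad et al. [CLM+21]. On graphs with $n$ vertices and $m$ edges, it has a ratio of several hundred and total memory $O((n+m)\log n)$. The ratio was lowered to $3+\varepsilon$ [BCMT22] and then to $1.875+\varepsilon$ [CLP+24]. Cao et al. [CCL+25] solved the cluster LP in constantly many rounds, and their solution can be fed to the $1.485$ and $1.3865$ roundings. All these parallel algorithms depend on random sampling. Two questions remain: *is randomness needed, and what is the best ratio attainable in constantly many rounds?*

**The MPC model.** The edges are spread over machines with $O(n^\delta)$ words of memory each, for a constant $0<\delta<1$. In one round a machine computes locally, then sends and receives $O(n^\delta)$ words. The *1-vs-2 cycles conjecture* states that, for every $\delta<1$, no randomized algorithm with polynomially many machines distinguishes an $n$-cycle from two $n/2$-cycles with high probability in $o(\log n)$ rounds.

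**Our contribution.** Write $\log^{(r)}$ for the $r$-fold iterated logarithm.

**Theorem 1.** *For all constants $\varepsilon,\delta>0$ and $r\ge1$, a deterministic MPC algorithm computes a $(4/3+\varepsilon)$-approximate correlation clustering in $O(1)$ rounds. It uses $O(n^\delta)$ memory per machine, $O((n+m)\log^{(r)}n)$ total memory, and polynomial local computation.*

**Theorem 2.** *Assume the 1-vs-2 cycles conjecture, and fix $\varepsilon>0$ and $\delta<1$. No randomized MPC algorithm with $O(n^\delta)$ memory per machine and polynomial total memory has expected ratio $4/3-\varepsilon$ and runs in $o(\log\log n)$ rounds.*

The constant in Theorem 1 comes from the rounding analysis of the preprint [AK27], which is partly computer-assisted. We state what we use of it as Theorem 2.1. Our deterministic constant-factor algorithm (Lemma 3.1) and Theorem 2 do not depend on it.

**Techniques and Roadmap.** Trying every neighborhood sample would multiply the memory by the degree. We instead represent samples as vectors whose inner products are cheap, and select a few whose mean is close to the mean of all. Comparing vectors along an expander is an idea from algorithmic regularity [KRT03, FLZ19]. We combine it with merge-and-reduce [Mat95] and with a certificate that keeps the number of rounds constant.

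The selected samples yield small regions that contain nearly all useful clusters. Growing regions by degree thresholds, searching them by weak regularity [FK99], and greedily removing clusters that release enough budget all appear sequentially in [GS26]. Our atoms are a variant of those of [CLLN23], and our LP solver, like that of [CCL+25], is a first-order method.

The rounding of [AK27] re-optimizes the LP solution before each pivot, which we cannot afford. We show that a solution that is nearly stationary at most vertices suffices, by embedding it in an exactly stationary one.

Theorem 2 uses line graphs, as does the gap example of [CCL+24]. Unlike the lifting results of [GKU19, CDP21], and like the spanning tree bound of [ABJ+24], it does not assume component stability.

Section 3 presents the algorithm, Section 3.1 its analysis, and Section 3.2 its MPC implementation. Section 4 proves Theorem 2.

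## 2 Preliminaries

Edges of $G=(V,E)$ are *positive* pairs and non-edges are *negative* pairs. We assume $n$ is large and put $L=\log^{(r)}n$. Auxiliary graphs have size polynomial in $n$. Hidden constants may depend on all constant parameters, except that those in $O(\varepsilon)$ and $O(\eta)$ are absolute. Accuracy parameters are small rationals.

**Notation.** The neighborhood $N(v)$ contains $v$. Let $d(v)=|N(v)|$ and $\operatorname{vol}(U)=\sum_{v\in U}d(v)$, and let $e(S)$ count the edges inside $S$. Fix an optimal clustering $\mathcal O$, of cost $\mathrm{OPT}$. Let $\mathcal O(v)$ be the cluster of $v$ and $o_v=|N(v)\triangle\mathcal O(v)|$, so that $\sum_vo_v=2\,\mathrm{OPT}$. Since isolating $v$ does not help, $|\mathcal O(v)|\le2d(v)$.

A *bounded instance* is a graph $H$ with a power of two $D\ge\max_vd(v)$. Its *size* is $M=|V(H)|D$.

A *packing* gives weights $z_S\ge0$ to vertex sets so that each vertex has total weight at most 1. Its *width* is the largest size of a set of positive weight. It is a *cover* if each vertex has total weight exactly 1. A cover defines distances $x_{uv}=1-\sum_{S\ni u,v}z_S$ and has value
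$$\operatorname{obj}(x)=\sum_{uv\in E}x_{uv}+\sum_{uv\notin E}(1-x_{uv}).$$

**Budgets.** Azizeddin and Kipouridis define continuously differentiable functions $b^+,b^-:[0,1]\to[0,2]$, piecewise polynomial with rational coefficients [AK27, (3.2) and Lemma 3.2]. Their derivatives are 6-Lipschitz, and
$$\tfrac34<(b^+)'<3,\qquad -3<(b^-)'<0,\qquad b^-(1)=0,\qquad b^+(\tfrac23)>1 .$$
Fix $c_0\in(0,3/4]$ with $(b^-)'\le-c_0$ on $[0,1]$.

A pair $uv$ has *budget* $b_{uv}=b^\pm(x_{uv})$ and *slope* $g_{uv}=(b^\pm)'(x_{uv})$, according to its sign. Let $\Phi(W)$ be the total budget of the pairs in $W$. The *surplus* $\operatorname{sur}_W(C)$ of $C\subseteq W$ is $\Phi(W)-\Phi(W\setminus C)$, minus the number of edges from $C$ to $W\setminus C$, minus the number of non-edges in $C$.

The *score* of $S$ for $u$ is $\operatorname{sc}_u(S)=\sum_{v\in S\setminus\{u\}}g_{uv}$. A cover is *stationary* if $\operatorname{sc}_u(A)\ge\operatorname{sc}_u(B)$ whenever $A\ni u$ has positive weight and $B\not\ni u$ has positive weight or is empty.

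**Theorem 2.1** ([AK27]). *Let $z$ be a cover of a graph on $V$.*

*(a) Give each set $S$ an independent exponential clock of rate $z_S$. When a clock rings before time $\frac23\ln\frac{16}7$, make the unclustered vertices of its set a cluster. Let $W$ be the set left unclustered. The expected cost of the pairs not contained in $W$, plus $\mathbb E\,\Phi(W)$, is at most $\frac43\operatorname{obj}(x)$.*

*(b) There is a rule that, given a pivot $w$, draws $S\ni w$ with probability $z_S$ and forms a random cluster $C_w\ni w$ containing all negative neighbors of $w$ in $S$. For $v\ne w$, the probability $\Pr[v\in C_w]=\mu^\pm(x_{wv})$ depends only on the sign and distance of $wv$. If $z$ is stationary, then $\sum_w\mathbb E\operatorname{sur}_V(C_w)\ge0$.*

Part (a) is their Lemma 4.2 in continuous time. Part (b) is the case $R=0$ of their bound $\sum_w\mathbb E\operatorname{sur}_V(C_w)\ge-|V|R$ for one pivot iteration [AK27, Sections 2.1 and 4]. There $R$ is the gain collected by moving weight of a vertex to sets of higher score, and a stationary cover admits no such move.

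**MPC tools.** Sorting, prefix sums, aggregation by key and copying take $O(1)$ deterministic rounds and linear total memory [GSZ11].

We also use *seed fixing* (see [CDP20]). Suppose a function of an $O(\log n)$-bit seed is a sum of terms, each computable on one machine. Then a seed at least as good as the average can be found in $O(1)$ rounds and linear memory, by fixing $\Theta(\delta\log n)$ bits at a time with conditional expectations. Such seeds suffice for $O(1)$-wise independence.

**Fact 2.2** (Thinning). *Let $F=\sum_ef_e$ be a function of a set of switches. Suppose each term is stored on one machine, depends on at most $k=O(1)$ switches, and vanishes on $\emptyset$. If $\sum_e\max|f_e|=O(M)$ and $\sum_iF(\{i\})=\Omega(M)$, then a set $I$ with $F(I)=\Omega(M)$ can be found in $O(1)$ rounds.*

*Proof.* Include the switches pairwise independently with probability $\rho$. Then $\mathbb Ef_e\ge\rho\sum_if_e(\{i\})-2k^2\rho^2\max|f_e|$. Take a small constant $\rho$ and fix the seed. ∎

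## 3 Algorithm

We use three subroutines, implemented in Section 3.2. Each is deterministic and takes $O(1)$ rounds.

**Lemma 3.1** (Coarse clustering). *A clustering of cost $O(\mathrm{OPT})$ can be computed with total memory $O(\operatorname{vol}(V)L)$.*

**Lemma 3.2** (Regions). *For all constants $\Lambda,\varepsilon>0$ there is an integer $\Gamma$ with the following property. Given a bounded instance, one can compute with memory $O(ML)$ a family of vertex sets, called regions, such that:*

1. *Each region has size between $D/\Gamma$ and $\Gamma D$, and each vertex lies in at most $\Gamma$ regions.*
2. *For every packing $z$ of width at most $\Lambda D$, each set $S$ can be partitioned into pieces so that $\sum_Sz_S\cdot(\text{edges cut in }S)\le\varepsilon M$. Each piece is a singleton, or lies in a region and has at least $D/\Gamma$ vertices.*

Thus there are $O(M/D^2)$ regions, and the large pieces inside one region have total weight at most $\Gamma^2$.

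**Lemma 3.3** (Dense maximization). *Let $|R|=O(D)$ and $f(S)=\sum_{v\in S}a_v+\sum_{\{u,v\}\subseteq S}w_{uv}$, where $|a_v|=O(D)$ and $|w_{uv}|=O(1)$. For every constant $\varepsilon>0$, the maximum of $f$ over $S\subseteq R$ can be attained up to $\varepsilon D^2$ with memory $O(D^2L)$.*

The last two lemmas have additive errors. These are too large on near-perfect cliques, so we set those aside first.

**Definition 3.4** (Atoms). Let $0<\eta\le10^{-4}$ and let $\mathcal K$ be a clustering. A cluster $K$ is *solid* if $\operatorname{err}(K):=\sum_{v\in K}|N(v)\triangle K|\le\eta|K|^2$. The *atom* of a solid cluster $K$ is $\{v\in V:|N(v)\triangle K|\le|K|/100\}$. Let $U$ be the set of vertices in no atom.

For $v\in U$, let $\beta(v)$ be the maximum of $0$ and of $2|N(v)\cap Q|-|Q|$ over all atoms $Q$. This is what $v$ saves by joining its best atom. Round it down to $\tilde\beta(v)\in\{0\}\cup\{\lceil(1+\eta)^i\rceil:i\ge0\}$, so that $\beta(v)\le(1+\eta)\tilde\beta(v)$.

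The *padded graph* $G'$ starts from $T=\lceil\operatorname{vol}(V)/\operatorname{vol}(U)\rceil$ disjoint copies of $G[U]$. For each $t>0$, divide the copied vertices with $\tilde\beta=t$ into groups of size $\lceil\eta t\rceil$, with at most one smaller group. Join each group completely to its own new clique of size $t$.

> **Algorithm 1.**
> 1. Compute a coarse clustering and its atoms. If $U=\emptyset$, output the atoms.
> 2. Build $G'$ and split it by degree into bounded instances (Lemma 3.10).
> 3. On each instance, compute a cover (Lemma 3.6) and round it (Algorithm 2).
> 4. Translate the best of the $T$ copies into a clustering of $G$ (Theorem 3.11).

### 3.1 Analysis

#### 3.1.1 Properties of Atoms

Let $\partial(Q)$ be the cost of the pairs meeting $Q$ when $Q$ is a cluster. Let $J_Q=\{v\notin Q:|N(v)\cap Q|>|Q|/2\}$.

**Lemma 3.5.** *For every clustering $\mathcal K$:*

*(a) The atoms $Q$ are disjoint and lie in distinct clusters $C_Q$ of $\mathcal O$.*

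*(b) $\sum_Q\partial(Q)\le800\,\mathrm{OPT}$.*

*(c) $\sum_Q\big(|C_Q\setminus Q|^2+|J_Q|^2\big)\le O(\eta)\,\mathrm{OPT}$.*

*(d) $\operatorname{vol}(U)\le4\operatorname{cost}(\mathcal K)/\eta$.*

*Proof.* If $v$ were in the atoms of $K\ne K'$ with $|K|\le|K'|$, then $|N(v)\setminus K|\ge0.99|K'|>|K|/100$, a contradiction.

Let $Q$ be the atom of $K$, and let $s=|K|$. Splitting $K$ off does not improve $\mathcal O$, so $\sum_{v\in K}o_v\le2\operatorname{err}(K)$. Hence some $v\in K$ has $o_v+|N(v)\triangle K|\le3\eta s$, and $C=\mathcal O(v)$ satisfies $|C\triangle K|\le3\eta s$. A vertex of $Q\setminus C$ would pay at least $0.98s$ in $\mathcal O$, and at most $0.02s$ after moving to $C$. So $Q\subseteq C$. Markov's inequality gives $|K\setminus Q|\le100\eta s$, whence $|C\setminus Q|\le103\eta s$. Thus $Q$ is a majority of $C$, proving (a).

Each $u\in C\setminus Q$ has $o_u\ge s/100-3\eta s\ge s/200$. Therefore
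$$\partial(Q)\le\sum_{v\in Q}o_v+|Q||C\setminus Q|\le400\sum_{v\in C}o_v,\qquad |C\setminus Q|^2\le O(\eta)\sum_{v\in C}o_v .$$
Also $\partial(Q)\le\operatorname{err}(K)+|Q\setminus K|s/100+|Q||Q\triangle K|=O(\eta)s^2$. Since $|J_Q|\le2\partial(Q)/|Q|$, we get $|J_Q|^2\le O(\eta)\partial(Q)$. Summing over atoms gives (b) and (c).

For (d), a vertex $v\in U$ in a solid cluster $K$ has $d(v)\le101|N(v)\triangle K|$. Any other cluster has volume at most $|K|^2+\operatorname{err}(K)\le2\operatorname{err}(K)/\eta$. Finally, $\sum_K\operatorname{err}(K)=2\operatorname{cost}(\mathcal K)$. ∎

#### 3.1.2 Computing a Cover

In this subsection and the next, $V$ is the vertex set of a bounded instance $H$.

**Lemma 3.6.** *For every $\varepsilon>0$ there are constants $q,\sigma$ such that a list of sets with the following properties can be computed in $O(1)$ rounds and memory $O(ML)$. Each set has size at most $\sigma D$, and each vertex lies in exactly $q$ sets. Giving each set weight $1/q$ yields $\operatorname{obj}(x)\le\mathrm{OPT}(H)+O(\varepsilon)M$.*

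*Proof.* Put $\operatorname{gain}(S)=2e(S)-\binom{|S|}2$. Every cover has value $|E(H)|-\sum_Sz_S\operatorname{gain}(S)$.

Compute regions with $\Lambda=2$ and repeat each $\Gamma^2$ times. Let $z$ range over all choices of one probability distribution on the subsets of each region. Define $\operatorname{load}(v)=\sum_{S\ni v}z_S\le\Gamma^3$ and the concave function
$$F(z)=\sum_Sz_S\operatorname{gain}(S)-\frac D\varepsilon\sum_v(\operatorname{load}(v)-1)_+^2 .$$
Apply Lemma 3.2 to an optimal clustering and give each large piece its own copy of a region. This shows that $F^*:=\max F\ge|E(H)|-\mathrm{OPT}(H)-\varepsilon M$.

Run the Frank–Wolfe method from the choice $z_0$ of empty sets. In step $t$, maximize the linearization of $F$ at $z_{t-1}$. This problem separates over regions, so Lemma 3.3 gives a choice $s_t$ of one set per region with total error at most $\varepsilon M$. Put $z_t=(1-1/t)z_{t-1}+s_t/t$. By concavity and the bound on loads, $h_t=F^*-F(z_t)$ satisfies
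$$th_t\le(t-1)h_{t-1}+\varepsilon M+\Gamma^6M/(\varepsilon t).$$
Hence $h_q\le2\varepsilon M$ for a constant $q$. The solution $z_q$ is a list of sets of weight $1/q$.

Remove each overloaded vertex $v$ from its excess sets. This loses gain at most $D(\operatorname{load}(v)-1)\le\frac D\varepsilon(\operatorname{load}(v)-1)^2+\varepsilon D$. So the remaining gain is at least $F(z_q)-\varepsilon M$. Complete the list with singletons. ∎

#### 3.1.3 Rounding the Cover

Assume $\sigma\ge16/c_0$. We will choose a constant $\zeta\le c_0\varepsilon/2$ that is small in terms of $\varepsilon,q,\sigma$. Put $\ell=\lceil12\sigma/\zeta\rceil$, and assume for now that $D\ge1/\zeta$.

A *state* consists of the set $W$ of unclustered vertices, a collection of *slots*, and memberships $p_u(A)\in\{0,1/\ell,\dots,1\}$ with $\sum_Ap_u(A)\le q$ for each $u\in W$. Define
$$x_{uv}=1-\frac1q\sum_Ap_u(A)p_v(A),\qquad |A|=\sum_vp_v(A),\qquad \operatorname{sc}_u(A)=\sum_{v\ne u}g_{uv}\,p_v(A).$$
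Budgets, slopes and surpluses refer to these distances. We call $|A|$ the *mass* of $A$.

A slot is a *source* for $u$ if $p_u(A)>0$, and a *target* if $p_u(A)<1$. The empty slot $\emptyset$ has score 0. It is always a target, and it is a source if $\sum_Ap_u(A)<q$. The vertex $u$ is *content* if no target outscores a source by more than $\zeta D$.

> **Algorithm 2.** Run a derandomized version of Theorem 2.1(a) on the list of Lemma 3.6. Take its sets, restricted to $W$, as slots. Then repeat:
> 1. Delete all slots of mass below $\varepsilon D$.
> 2. If fewer than $\varepsilon M$ edges in $W$ have budget at most $1-\varepsilon$, make the vertices of $W$ singletons and stop.
> 3. If more than $\zeta|V|$ vertices are not content, move some of them.
> 4. Otherwise, remove a family of clusters from $W$.

Steps 3 and 4 are specified in Lemma 3.9.

We first record a sparsity property. Suppose all masses are at least $\varepsilon D$, and call $u$ *close* to $A$ if $\operatorname{sc}_u(A)\ge-\zeta D$. With $a=\sum_{v\in N(u)}p_v(A)$ we have $\operatorname{sc}_u(A)\le3a-c_0(|A|-a)$. So closeness implies $a\ge c_0|A|/8$, and in particular $|A|\le8D/c_0$. Double counting gives:
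$$\text{each slot has at most }8D/c_0\text{ close vertices, and each vertex at most }8q/(c_0\varepsilon)\text{ close slots.}\tag{1}$$

**Lemma 3.7.** *We have $\mu^-(1)=0$. There is $\mu_0=\mu_0(\varepsilon)>0$ such that $\mu^+(x)\ge\mu_0$ for every rational $x$ with $b^+(x)\le1-\varepsilon$.*

*Proof.* Two non-adjacent singletons form a stationary cover of budget zero, so they are never joined.

For the second claim, note that $x<2/3$. Take the complete $h$-partite graph with $h=\lceil5/\varepsilon\rceil+1$ and parts of size $k$, where $(1-x)k$ is an integer. Cover it uniformly by the sets having exactly $(1-x)k$ vertices in each part. Edges have distance $x$. For each $u$, the sets containing $u$ share one positive score and the other sets score less. So the cover is stationary.

Let $C_w$ have $a$ vertices in the part of $w$ and $a'$ elsewhere. The former alone have surplus at most $a(2k-\varepsilon(h-1)k)\le-3ak$. Each of the latter adds at most $3hk$. By Theorem 2.1(b), a uniform pivot gives $\mathbb Ea'\ge\mathbb Ea/h\ge k/(3h)$. Since $\mathbb Ea'=(h-1)k\mu^+(x)$, we get $\mu^+(x)\ge1/(3h^2)$. ∎

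The next lemma shows that Step 4 has many good clusters to choose from. Its auxiliary graph is used only in the analysis.

**Lemma 3.8.** *For small enough $\zeta$ there are constants $\Lambda,c>0$ with the following property. Suppose all masses lie in $[\varepsilon D,\sigma D]$ and Algorithm 2 reaches Step 4. Then some packing $z$ on $W$ of width at most $\Lambda D$ satisfies*
$$\sum_Sz_S\big(\operatorname{sur}_W(S)+\varepsilon D|S|\big)\ge cM .$$

*Proof.* In this proof, hidden constants do not depend on $\zeta$ or $\ell$.

*Thresholds.* Let $W'$ be the set of content vertices and $X=W\setminus W'$. For $u\in W'$, put $\theta_u=0$ if $\emptyset$ is a source. Otherwise let $\theta_u\ge0$ be the best target score. Sources then score at least $\theta_u-\zeta D$, and targets at most $\theta_u+\zeta D$. In particular, $u$ is close to all its sources.

Add at most $q$ *private* slots for each $u\in W'$, containing only $u$, so that $\sum_Ap_u(A)=q$. Let $n_A$ count the $u\in W'$ with $p_u(A)>0$. Put
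$$e_A=\begin{cases}3&\text{if $A$ is private},\\4\zeta D+3\sum_{v\in X}p_v(A)&\text{otherwise},\end{cases}\qquad s_A=\Big\lceil\max\big\{e_A/c_0,\ 3\sqrt{n_Ae_A}\big\}\Big\rceil .$$
Private slots have $s_A=O(1)$. There are $O(|V|/D)$ other slots, and their values $e_A=O(D)$ sum to $O(\zeta|V|)$. By (1) and Cauchy–Schwarz, these slots satisfy
$$s_A=O(D),\qquad\sum_As_A=O(\sqrt\zeta\,|V|).\tag{2}$$

*The auxiliary cover.* Replace each $u\in W'$ by $\ell$ *bundles* of $K$ copies, and put $\nu=\ell K$. For each slot add two sets $Z_A,Z'_A$ of $s_A\nu$ dummy vertices each. Spread weight $1/q$ uniformly over the *$A$-sets*, which consist of $Z_A$ and exactly $\ell p_u(A)$ bundles of every $u$. Give $Z_A\cup Z'_A$ weight $1-1/q$, and $Z'_A$ weight $1/q$. This is a cover, and copies of distinct $u,v$ have distance $x_{uv}$.

*The signs.* Copies of distinct vertices inherit their sign. Each bundle, each $Z_A$ and each $Z'_A$ is a clique.

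All pairs between two of these cliques have the same distance. So a biregular pattern of edges between them realizes any prescribed rational mean slope in $[-c_0,c_0]$, provided $K$ is sufficiently divisible. Use mean slope 0 between $Z_A$ and $Z'_A$. If $p_u(A)>0$, use a mean slope $\gamma_{uA}$, chosen below, between $Z_A$ and each bundle of $u$.

All other pairs are negative. Accordingly, put $\gamma_{uA}=(b^-)'(1)\le-c_0$ if $p_u(A)=0$. Let $g_{uu}\in(-3,0)$ be the slope between different bundles of $u$.

*Stationarity.* For a copy of $u$, an $A$-set avoiding it has score $\nu F_u(A)$, where
$$F_u(A)=\sum_{v\in W'}g_{uv}\,p_v(A)+s_A\gamma_{uA}.$$
An $A$-set containing it scores more, because its own bundle replaces a negative one.

The sum over $v$ is at least $\theta_u-e_A$ if $p_u(A)>0$, and at most $\theta_u+e_A$ if $p_u(A)<1$. Here we used $\zeta D\ge1$ to absorb the term $v=u$. So when $p_u(A)>0$, we can choose $|\gamma_{uA}|\le e_A/s_A\le c_0$ with $F_u(A)\ge\theta_u$, and with equality if $p_u(A)<1$. When $p_u(A)=0$, the bound $c_0s_A\ge e_A$ gives $F_u(A)\le\theta_u$. The sets $Z_A\cup Z'_A$ and $Z'_A$ score at most 0. Thus sets containing the copy score at least $\nu\theta_u\ge0$, and all others score at most $\nu\theta_u$.

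For a dummy in $Z_A$, its own clique contributes at least $s_A\nu/2$ to a score. Copies of vertices with $p_u(A)>0$ contribute at most $\nu n_Ae_A/s_A\le s_A\nu/9$ in absolute value, and $Z'_A$ contributes 0. The remaining vertices contribute negatively and share no set with it. So its sets score at least $s_A\nu/3$, and the others at most $s_A\nu/9$. For a dummy in $Z'_A$, its sets score positively and the others at most 0. The cover is therefore stationary.

*Projection.* Call a pair *relevant* if it is an edge or has distance below 1. Other pairs have budget zero. By Lemma 3.7, $C_w$ contains only $w$ and its relevant partners. By (1) and (2), these lie among $O(D\nu)$ dummies and the copies of $O(D)$ vertices. Choose $\Lambda=O(1)$ so that they number at most $\Lambda D\nu$ and involve at most $\Lambda D$ vertices of $W'$.

Pick independently a uniform copy of each $u\in W'$, and let $\hat C_w$ be the set of vertices whose copy is in $C_w$. Then
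$$z_S=\frac1{\Lambda D\nu}\sum_w\Pr[\hat C_w=S]$$
is a packing of width at most $\Lambda D$.

Pairs of copies of distinct vertices contribute exactly $\nu^2\,\mathbb E\operatorname{sur}_{W'}(\hat C_w)$ to the expected surplus of $C_w$. By (2) and $|V|\le\zeta M$, there are only $O(\sqrt\zeta M\nu^2)$ other relevant pairs. Each contributes at most 2, for at most $2\Lambda D\nu$ pivots. Theorem 2.1(b) now gives
$$\sum_Sz_S\operatorname{sur}_{W'}(S)\ge-O(\sqrt\zeta)M .$$
Passing from $W'$ to $W$ loses at most $|X|D\le\zeta M$.

Finally, at least $(\varepsilon-\zeta)M$ edges in $W'$ have budget at most $1-\varepsilon$. By Lemma 3.7,
$$\varepsilon D\sum_Sz_S|S|\ge\varepsilon(\varepsilon-\zeta)\mu_0M/\Lambda .$$
For small $\zeta$, this is more than twice the losses. ∎

**Lemma 3.9.** *Every bounded instance can be clustered at cost $\frac43\mathrm{OPT}(H)+O(\varepsilon)M$ in $O(1)$ rounds and memory $O(ML)$.*

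*Proof.* Let $\Psi$ be the cost of the pairs not contained in $W$, plus $\Phi(W)+\varepsilon D|W|$.

In Theorem 2.1(a), only the $O(M)$ relevant pairs contribute, and each depends on at most $2q$ clocks. Discretize the clocks finely, make them $2q$-wise independent, and fix the seed. The loop then starts with $\Psi\le\frac43\mathrm{OPT}(H)+O(\varepsilon)M$.

We will maintain that all masses are at most $\sigma D$. A slot then has at most $\ell\sigma D$ members and a vertex lies in at most $\ell q$ slots, so there are always $O(M)$ relevant pairs. All other pairs have the same slope. Hence sorting computes $\operatorname{sc}_u(A)$ for all $u$ and all slots meeting $N(u)$. The other slots have negative score and are not sources, so they can be ignored.

*Step 1.* Deleting a slot of mass $a<\varepsilon D$ raises $\Phi$ by at most $3a^2/q$. This is at most $3\varepsilon D/q$ times its initial mass, since a slot that starts below $\varepsilon D$ is deleted at once. All deletions together raise $\Psi$ by at most $3\varepsilon M$.

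*Step 3.* Each vertex that is not content proposes to shift $1/\ell$ from its worst source to its best target. Since slopes are 6-Lipschitz, this move alone lowers $\Phi$ by at least
$$\frac{\zeta D}{q\ell}-\frac{6\sigma D}{(q\ell)^2}\ge\frac{\zeta D}{2q\ell}.$$
A best target has nonnegative score. So by (1), a slot receiving proposals has mass at most $8D/c_0$ and receives at most $8D/c_0$ of them. The mass bound is preserved, and only $O(M)$ pairs are affected. Fact 2.2 selects moves that lower $\Psi$ by $\Omega(M)$.

*Step 4.* Removing one cluster $S$ lowers $\Psi$ by $f(S)=\operatorname{sur}_W(S)+\varepsilon D|S|$. This function has the form required by Lemma 3.3, with $w_{uv}=2-b_{uv}$ on edges and $w_{uv}=-1-b_{uv}$ on non-edges. So splitting a set loses at most 2 per cut edge.

Compute regions for width $\Lambda D$ and accuracy $c/4$, and split the packing of Lemma 3.8. We obtain
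$$\sum_{v\in W}f(\{v\})_++\sum_R\max_{S\subseteq R\cap W}f(S)\ge\frac{cM}{2\Gamma^2}.$$
Take as candidates the singletons with $f>0$ and one set per region from Lemma 3.3. With sufficient accuracy, their values sum to $\Omega(M)$. Each vertex lies in at most $\Gamma+1$ candidates. When several candidates are selected, each vertex joins the first one containing it. Fact 2.2 selects candidates that lower $\Psi$ by $\Omega(M)$.

Since $0\le\Psi=O(M)$, the loop stops after $O(1)$ iterations. At that point $e(W)\le\Phi(W)+2\varepsilon M$, which gives the cost bound.

It remains to treat $D<1/\zeta$. Replace each vertex by a clique of $k\ge1/\zeta$ twins, where $k$ is a constant power of two. The size becomes $k^2M$ and the optimum is at most $k^2\mathrm{OPT}(H)$. Cluster this graph, then pick one twin of each vertex pairwise independently. The induced clustering has at most $1/k^2$ of the cost in expectation. All clusters have size $O(D)$, so this cost has $O(M)$ terms and we can fix the seed. ∎

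#### 3.1.4 Approximation Guarantee

**Lemma 3.10.** *Any graph $G'$ can be clustered at cost $\frac43\mathrm{OPT}(G')+O(\varepsilon)\operatorname{vol}(G')$ in $O(1)$ rounds and memory $O(\operatorname{vol}(G')L)$.*

*Proof.* Give $v$ the level $\lfloor\log_{1/\varepsilon}d(v)\rfloor$, and group the levels into blocks of $k=\lceil1/\varepsilon\rceil$ consecutive ones. Choose the offset so that at most an $\varepsilon$ fraction of the edges between adjacent levels cross blocks.

Suppose $v$ shares its optimal cluster with a vertex at least two levels lower. That cluster has size at most $2\varepsilon d(v)$. So the optimum already cuts all but $O(\varepsilon)\operatorname{vol}(G')$ of the edges between blocks.

The blocks induce bounded instances of total size at most $2\varepsilon^{-k}\operatorname{vol}(G')$. Apply Lemma 3.9 to them in parallel, with accuracy $\varepsilon^{k+1}$. ∎

**Theorem 3.11.** *Algorithm 1 has ratio $4/3+O(\eta)$.*

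*Proof.* If $U=\emptyset$, the output is optimal by Lemma 3.5(a). Otherwise, a *plan* is a clustering of $G[U]$ together with a set $J$ of its singletons. Its *value* is its cost in $G[U]$ plus $\sum_{v\in U\setminus J}\tilde\beta(v)$. Let $\mathrm{val}^*$ be the least value.

Let $c^*$ be the cost of the pairs meeting atoms when each atom is a cluster, minus $\sum_v\beta(v)$. The sum $\sum_v\beta(v)$ is at most the number of edges from $U$ to atoms. Hence $c^*\ge0$ and $\sum_v\beta(v)\le800\,\mathrm{OPT}$.

Given a plan, attach each $v\in J$ with $\beta(v)>0$ to its best atom. By Lemma 3.5(c), the resulting clustering costs at most $c^*+\text{value}+O(\eta)\mathrm{OPT}$. Conversely, restrict $\mathcal O$ to $U$ and isolate $J=\bigcup_Q(C_Q\setminus Q)$. This shows
$$c^*+\mathrm{val}^*\le(1+O(\eta))\,\mathrm{OPT}.\tag{3}$$

Let $P=O(\eta)T\cdot\mathrm{OPT}$ be the number of pairs inside groups of $G'$. Letting the vertices of $J$ join their cliques shows that $\mathrm{OPT}(G')\le T\,\mathrm{val}^*+P$.

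The cliques of full groups add volume $O(T\operatorname{vol}(U)/\eta)$. The others add $O(\max_v\beta(v)^2/\eta)=O(\operatorname{vol}(V)/\eta)$, since $\beta(v)$ is at most the size of an atom. For fixed $\eta$, therefore, $\operatorname{vol}(G')=O(T\operatorname{vol}(U))$. This is $O(\operatorname{vol}(V))$, and it is $O(T\cdot\mathrm{OPT})$ by Lemmas 3.1 and 3.5(d). With sufficient accuracy, Lemma 3.10 returns a clustering of $G'$ of cost
$$Y\le\tfrac43T\,\mathrm{val}^*+O(\eta)T\cdot\mathrm{OPT}.$$

We turn it into $T$ plans of total value at most $Y+P$. Consider a new clique $Z$ of size $t$, whose group has $g$ vertices. Let $C$ be a cluster maximizing $k=|C\cap Z|$. We have $g\le t/2$ unless $t=k=1$. So the pairs inside $Z$ cost at least $t(t-k)/2\ge g(t-k)$.

If $k\ge g$, isolate the group members lying in $C$ and put them in $J$. Apart from pairs inside the group, this cuts at most $g$ edges per copied vertex of $C$ outside the group. Each such vertex was paying $k\ge g$ for non-edges to $Z$. If $k<g$, put no member in $J$, and note that $k\le t-k$.

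In both cases, a member outside $J$ shares its cluster with at most $t-k$ vertices of $Z$. Charging it the full $t$ adds at most $t-k$, which the cost inside $Z$ covers. Charges for different cliques use disjoint pairs, so the total value is at most $Y+P$.

The best plan thus has value at most $\frac43\mathrm{val}^*+O(\eta)\mathrm{OPT}$. Conclude with (3) and $c^*\ge0$. ∎

### 3.2 MPC Implementation of Algorithm 1

#### 3.2.1 Selecting a Representative Sample

**Lemma 3.12.** *Fix $\theta>0$. Let $y_1,\dots,y_k$ be Euclidean vectors with mean $\bar y$, where $k\le\operatorname{poly}(n)$ is a power of two. In $O(1)$ rounds, with $O(kL)$ inner product queries, one can find a list $I$ of $O(1)$ indices with the following property. For every vector $c$, writing $m_c=\operatorname{avg}_i\|y_i-c\|^2$,*
$$\|\operatorname{avg}_{i\in I}y_i-\bar y\|^2\le\theta^2m_c,\qquad\operatorname{avg}_{i\in I}\|y_i-c\|^2=O(m_c).$$

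*Proof.* We first reduce a batch of $2^b$ vectors, indexed by $\{0,1\}^b$, with mean $\bar y$ and variance $v$. Let $\theta'\le1$ and $\lambda=\theta'/(3b)$. Take an explicit regular expander on the indices with normalized second singular value at most $\lambda$. Its degree can be a power of two bounded by $\operatorname{poly}(1/\lambda)$.

Let $Y_a$ and $v_a$ be the mean and variance of the vectors at the neighbors of $a$. Then
$$\mathbb E_aY_a=\bar y,\qquad\mathbb E_a\|Y_a-\bar y\|^2\le\lambda^2v,\qquad\mathbb E_av_a\le v .$$

To certify a good $a$, let $a'$ be uniform. Let $a^j$ take its first $j$ bits from $a'$ and the rest from $a$. Define
$$\operatorname{cert}(a)=b\;\mathbb E_{a'}\sum_{j=1}^b\|Y_{a^j}-Y_{a^{j-1}}\|^2 .$$
Convexity and Cauchy–Schwarz give $\|Y_a-\bar y\|^2\le\mathbb E_{a'}\|Y_a-Y_{a'}\|^2\le\operatorname{cert}(a)$. When $a$ is uniform so is each $a^j$, and hence $\mathbb E_a\operatorname{cert}(a)\le4b^2\lambda^2v$.

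Return the neighbors of the $a$ minimizing $\operatorname{cert}(a)+b^2\lambda^2v_a$. Their mean is within $\theta'\sqrt v$ of $\bar y$, and their variance is at most $5v$. The certificates involve only hypercube edges. So for an absolute constant $\alpha$, this step makes $O(2^bb^\alpha)$ non-adaptive queries and returns $O(b^\alpha)$ indices.

A *level* divides the current list into equal batches and reduces each on one machine. It moves the mean by at most $\theta'\sqrt{m_c}$ and multiplies $m_c$ by at most 7.

Use $b_i=\lceil2\alpha\log^{(r+2-i)}n\rceil$ at levels $i\le r$, and $b_i=\lfloor\frac\delta2\log n\rfloor$ afterwards. Level 1 makes $O(kL)$ queries. Level $i$ shrinks the list by a factor $\Omega(b_{i+1}^\alpha)$, so each later level makes $O(k)$ queries. After $r+O(1/\delta)$ levels the list fits in one batch. Reducing it as a batch of its own length leaves $\operatorname{polylog}k$ indices.

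Query all pairs among these. A random $t$-tuple has expected squared error $v/t$ and expected variance at most $v$. For $t=\lceil2/\theta'^2\rceil$, exhaustive search finds a tuple within twice both bounds. The number of levels does not depend on $\theta'$, so a small constant $\theta'$ completes the proof. ∎

Large neighborhoods are handled by a standard splitting argument in the style of [CDP20]. For a power of two $D$, put $s=\min\{D,2^{\lfloor(\delta/2)\log n\rfloor}\}$.

**Lemma 3.13.** *Given polynomially many sets of size at most $D$, one can color the ground set with $D/s$ colors, in $O(1)$ rounds and linear memory, so that each set $S$ has $|S|s/D\pm s/8$ elements of every color.*

We call the color classes inside $S$ its *cells*.

*Proof.* Assume $D>s$. Refine the coloring in $O(1)$ stages, each splitting every color into a power of two at most $s^{1/4}$.

In a stage, cut each cell into chunks of size $s$, with at most one smaller chunk. Under an $O(1)$-wise independent hash function, the moment bound shows that the expected number of chunks in which some new color deviates from its mean by more than $s^{0.6}$ is below 1. Seed fixing makes it zero.

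Let there be $D/D_i$ colors after stage $i$. Inductively, cell sizes are $|S|D_i/D\pm3is^{-0.15}D_i$. Indeed, a cell has at most $3D_i/s$ chunks, so the next stage adds error at most $3D_is^{-0.4}\le3D_{i+1}s^{-0.15}$. ∎

#### 3.2.2 Computing and Searching Regions

*Proof of Lemma 3.2.* Apply Lemma 3.13 to the neighborhoods, and refine the coloring by a pairwise independent hash into $[s]$. This gives $D$ colors. Let $k_{u,i}$ count the vertices of color $i$ in $N(u)$. A cell of size $a\le2s$ contributes at most $a+a^2/s\le3a$ to $\mathbb E\sum k_{u,i}^2$. Fix a seed with $\sum k_{u,i}^2\le3M$.

For $w$ of color $i$, put $\tilde N(w)=\{u\in N(w):k_{u,i}\le\kappa\}$, where $\kappa$ is a large constant. This drops at most $3M/\kappa$ incidences. Define
$$P_i=\sum_{w\text{ of color }i}\mathbf 1_{\tilde N(w)}\mathbf 1_{\tilde N(w)}^{\top}.$$
Entries are at most $\kappa$ and row sums at most $\kappa D$, so $\|P_i\|_F^2\le\kappa^2M$.

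The matrices are never stored. We have $\langle P_i,P_j\rangle=\sum|\tilde N(w)\cap\tilde N(w')|^2$, summed over $w,w'$ of colors $i,j$. To compute this, each $u$ emits its at most $\kappa^2$ pairs $(w,w')$ and we sort them. A query thus takes $O(|V|)$ memory. Lemma 3.12 selects $O(1)$ colors whose average $P$ satisfies $\|P-\bar P\|_F\le\theta\kappa\sqrt M$, where $\bar P$ is the average over all colors. Call the vertices of the selected colors *sampled*.

For each sampled $w$, put $B_0=\tilde N(w)$ and
$$B_{j+1}=B_j\cup\{v:|N(v)\cap B_j|\ge\tau D\}.$$
Its region is $B_{\lceil1/\tau\rceil}$. Keep only regions larger than $\xi D$. The constants $\xi,\tau$ are chosen below. Initially each vertex lies in $O(1)$ sets. Each step multiplies both the maximum size and the maximum overlap by at most $1+1/\tau$. This proves item 1.

Now fix a packing $z$. Let $\Delta(S)$ be the number of dropped incidences inside $S$ plus $\sum_{u,v\in S}|P-\bar P|_{uv}$. The numbers $\sum_{S\ni u,v}z_S$ are at most 1 and sum to at most $\Lambda M$. By Cauchy–Schwarz,
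$$\sum_Sz_S\Delta(S)\le\gamma M,\qquad\gamma=3/\kappa+\theta\kappa\sqrt\Lambda .$$

Partition $S$ as follows, starting from $S'=S$. Suppose a sampled $w$ has $|\tilde N(w)\cap S'|>\xi D$. Choose $j<\lceil1/\tau\rceil$ with $|(B_{j+1}\setminus B_j)\cap S|\le\tau|S|$, and remove the piece $B_j\cap S'$ from $S'$. This cuts at most $\tau D|S|$ edges to $B_{j+1}\setminus B_j$, and at most $\tau D|S|$ edges to the rest. Repeat while possible, which is at most $\Lambda/\xi$ times.

Split the final $S'$ into singletons. It satisfies $\mathbf 1_{S'}^\top P\mathbf 1_{S'}\le\xi\kappa D|S|$, so
$$2e(S')-\Delta(S)\le\sum_{w\in S'}|\tilde N(w)\cap S'|\le\sqrt{D|S|\,\mathbf 1_{S'}^\top\bar P\mathbf 1_{S'}}\le\sqrt{\xi\kappa}\,D|S|+\sqrt{D|S|\Delta(S)} .$$
Since $\sum_Sz_SD|S|\le M$, the weighted number of cut edges is at most $(2\tau\Lambda/\xi+\gamma+\sqrt\gamma+\sqrt{\xi\kappa})M$. Choose $\kappa,\theta,\xi,\tau$ in this order to make it at most $\varepsilon M$. ∎

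*Proof of Lemma 3.3.* Pad $R$ to a power of two $k=\Theta(D)$. Let $B=(w_{uv})$ be the symmetric matrix with zero diagonal, with columns $B_j$. The matrices $B_jB_j^\top$ have norm $O(k)$, mean $B^2/k$ and inner products $\langle B_i,B_j\rangle^2$. Apply Lemma 3.12 to them, obtaining a list $I$.

Partition $R$ into $O(1)$ types by rounding $a_v/D$ and $(w_{vj})_{j\in I}$ to precision $\theta$. Suppose $S$ and $S'$ have equally many vertices of each type, and put $\phi=\mathbf 1_S-\mathbf 1_{S'}$. Then $|\langle B_j,\phi\rangle|\le\theta k$ for $j\in I$, so $\|B\phi\|^2=O(\theta k^3)$. It follows that $|f(S)-f(S')|=O(\sqrt\theta k^2)$.

Cut each type into $O(1/\theta)$ blocks, each a singleton or at most a $\theta$ fraction of the type. Some union of blocks is then optimal up to $O(\sqrt\theta k^2)$. Sum the coefficients over blocks and pairs of blocks, and try all $O(1)$ unions. ∎

#### 3.2.3 Computing a Coarse Clustering

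We need the following form of the charging argument of [CLM+21]:
$$\sum_{uv\in E}\frac{|N(u)\triangle N(v)|}{\max\{d(u),d(v)\}}\le4\,\mathrm{OPT}.\tag{4}$$
Indeed, an edge cut by $\mathcal O$ contributes at most 2, and any other edge at most $o_u/d(u)+o_v/d(v)$.

**Lemma 3.14.** *There is a constant $\alpha\ge3$ such that, for $1\le t=O(\log n)$, a clustering of cost $O(\mathrm{OPT}+2^{-t}\operatorname{vol}(V))$ can be computed in $O(1)$ rounds and memory $O(\operatorname{vol}(V)\,t^\alpha\log^{(r+1)}n)$.*

*Proof.* Classify vertices by $\lfloor\log_2d(v)+\phi\rfloor$. For uniform $\phi\in[0,1)$, an edge $uv$ crosses classes with probability at most $2|d(u)-d(v)|/\max\{d(u),d(v)\}$. By (4), some $\phi$ cuts at most $8\,\mathrm{OPT}$ edges. Each edge is cut on an arc of values of $\phi$, so sorting finds the best one.

Fix a class $V'$. Its degrees lie in $(D/4,D]$ for a power of two $D$. Apply Lemma 3.13 to its neighborhoods, obtaining cells of size between $s/8$ and $2s$.

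By the second moment method, a pairwise independent hash into $[s]$ takes a given value on a given cell with probability at least $1/9$. Generate $k=\Theta(t)$ such functions $h_1,\dots,h_k$ by an expander walk on their seeds, using $O(\log n)$ bits. Call a value *poor* for a cell if fewer than $k/20$ of the functions take it there. By the expander Chernoff bound [Gil98], this has probability at most $2^{-t}$. Fix a walk for which at most a $2^{-t}$ fraction of the cell–value pairs are poor.

Take a family of $\operatorname{poly}(k)$ orderings of $[k]$ in which each element of any set $J$ comes first in $J$ with probability $O(1/|J|)$ [Ind01]. Repeat members so that its size is a power of two.

A *sample* $\omega$ consists of a color, a value $a\in[s]$ and an ordering. Sort the pairs $(j,w)$, where $w$ has this color and $h_j(w)=a$, first by the position of $j$ and then by $w$. The *label* of $v$ is the vertex $w$ of the first pair with $w\in N(v)$. It is undefined if $a$ is poor for the corresponding cell of $v$. For uniform $\omega$, any fixed $w$ is the label of $v$ with probability at most $k\cdot\frac1D\cdot O(1/k)=O(1/D)$.

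Let $\Pi_\omega$ cluster $V'$ by label, isolating the vertices whose label is undefined or outside $V'$. We bound its expected cost in $G[V']$.

- The isolated vertices cost at most $2^{-t}D|V'|$, plus $O(1)$ per edge leaving $V'$.
- If $u$ and $v$ have different labels, the earlier one lies in $N(u)\triangle N(v)$. This has probability $O(|N(u)\triangle N(v)|/D)$.
- A vertex $u$ with label $w\in V'$ is clustered with at most $|N(w)\setminus N(u)|$ non-neighbors. This costs $O(|N(u)\triangle N(w)|/D)$ in expectation per edge $uw$.

By (4), the expectations sum to $O(\mathrm{OPT}+2^{-t}\operatorname{vol}(V))$ over all classes.

View $\Pi_\omega$ as a 0/1 vector indexed by pairs. Its cost is its squared distance to the adjacency vector $c$ of $G[V']$. The inner product of two clusterings is computed by sorting $|V'|$ pairs of labels. Apply Lemma 3.12, with $r+1$ in place of $r$, to the $D\operatorname{poly}(t)$ samples. Each of the $O(1)$ returned clusterings has cost $O(m_c)$, as required. ∎

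*Proof of Lemma 3.1.* Put $G_0=G$ and $t_i=\lceil\alpha\log^{(r+1-i)}n\rceil$ for $0\le i\le r$. In phase $i$, apply Lemma 3.14 to $G_i$ with parameter $t_i$. Output the atoms of the result, for $\eta=10^{-4}$, as clusters. Let $G_{i+1}$ be induced by the remaining vertices.

Since $\mathrm{OPT}(G_i)\le\mathrm{OPT}$, Lemma 3.5 shows that a phase costs at most $800\,\mathrm{OPT}$. It also gives, for a known constant $C$,
$$\operatorname{vol}(G_{i+1})\le C\big(\mathrm{OPT}+2^{-t_i}\operatorname{vol}(G_i)\big).$$

Stop if $\operatorname{vol}(G_{i+1})>2C\,2^{-t_i}\operatorname{vol}(G_i)$. In that case $\operatorname{vol}(G_{i+1})\le2C\cdot\mathrm{OPT}$, and we finish with singletons. If this never happens, then $\operatorname{vol}(G_{r+1})\le2C/n<1$ and nothing remains.

Phase 0 uses memory $O(\operatorname{vol}(V)L)$. So does each later phase that is reached, because $2^{-t_i}t_{i+1}^\alpha=O(1)$. ∎

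*Proof of Theorem 1.* Choose $\eta$ to be a small multiple of $\varepsilon$. Theorem 3.11 gives the ratio. Finding the atoms, building $G'$, and extracting and comparing the plans need only sorting, counting and copying. Since $\operatorname{vol}(G')=O(n+m)$, Lemmas 3.1 and 3.10 give the bounds on rounds and memory. Every exhaustive search ranges over polynomially many possibilities. ∎

## 4 Optimality of the Ratio

Fix a large constant $d$. Let $H$ be the bipartite double cover of a simple non-bipartite $d$-regular Ramanujan graph [LPS88]. Its order $h$ can be prescribed up to a constant factor, and it has an automorphism exchanging its sides. Let $G$ be the line graph of $n$ disjoint copies of $H$. We show that a good clustering of $G$ favors one side in a typical copy.

Given a clustering, first dissolve the clusters with more than $4d$ elements. This does not raise the cost. Then orient each edge of each copy toward the endpoint that meets more edges of its cluster, breaking ties by fair coins. Let $f(v)$ be the indegree of $v$ divided by $d$.

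For a common uniform $t\in[0,1]$, put $g(v)=\pm\mathbf 1[f(v)\le t]$, with the sign given by the side of $v$. Let $B_i$ be the average of $g$ on copy $i$.

**Lemma 4.1.** *If the expected cost is at most $(4/3-\varepsilon)\mathrm{OPT}$ and $d$ is large enough, then $\mathbb E\operatorname{avg}_iB_i^2\ge\varepsilon/4$.*

*Proof.* The graph $G$ has $nh\binom d2$ edges, and clustering by the stars of one side costs half of this. So in expectation at least $(1/3+\varepsilon/2)nh\binom d2$ edges lie inside clusters.

View a cluster as a graph with $k\le4d$ edges and degrees $a_v$. The number of its pairs of incident edges that do not have a common head is at most
$$\sum_{uv}\min(a_u,a_v)\le\Big(k\sum_{uv}a_ua_v\Big)^{1/2}\le\sqrt{2k^3}\le3k\sqrt d .$$
Hence $\mathbb E\operatorname{avg}f^2\ge1/3+\varepsilon/2-O(d^{-1/2})$.

Fix a copy. Let $F(t)\pm B(t)$ be the distribution functions of $f$ on its two sides. By the expander mixing lemma,
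$$2\operatorname{avg}f^2=\operatorname{avg}_{e}f(\operatorname{head}(e))\le\operatorname{avg}_{uv\in E(H)}\max\{f(u),f(v)\}\le\int_0^1(1-F^2+B^2)\,dt+\frac2{\sqrt d}.$$
Subtract $\operatorname{avg}f^2=\int_0^12t(1-F)\,dt$, and use $1-F^2-2t(1-F)\le(1-t)^2$. This gives $\operatorname{avg}f^2\le1/3+\int_0^1B^2\,dt+2/\sqrt d$. Average over the copies and compare with the lower bound. ∎

*Proof of Theorem 2.* Suppose an algorithm takes $R=o(\log\log n)$ rounds. Take $h=\Theta(n^a)$, where $0<a\le\delta/2$ and $(1+a)\delta<1$. Then $H$ fits on one machine, and running the algorithm on $G$ needs memory $n^{1-\Omega(1)}$ per machine. Put $\ell=\lfloor\frac12\log_dh\rfloor=\Theta(\log n)$.

We show how to compute the composition $\pi=\pi_\ell\circ\dots\circ\pi_1$ of given permutations of $[n]$ in $R+O(1)$ rounds.

Choose $u,v\in V(H)$ independently and uniformly. Give $w\in V(H)$ the level $\min\{\operatorname{dist}(u,w),\ell\}$. Build a graph on $V(H)\times[n]$ as follows. For an edge $ww'$ from level $j-1$ to level $j$, join $(w,i)$ to $(w',\pi_j(i))$. For an edge within a level, join $(w,i)$ to $(w',i)$.

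This graph consists of $n$ copies of $H$. Number them so that $(u,i)$ lies in copy $i$. With probability $1-o(1)$ the vertex $v$ has level $\ell$, and then $(v,i')$ lies in copy $\pi^{-1}(i')$.

Form the line graph, rename its vertices uniformly at random, sort its edges, and run the algorithm. Compute $g$ as above. Because of the renaming, $g$, viewed on the numbered copies, is independent of $(u,v)$, and the law of $f$ is invariant under all automorphisms. Permuting copies gives $\mathbb EB_i^2\ge\varepsilon/4$ for every $i$. Exchanging the sides of a single copy gives $\mathbb EB_iB_j=0$ for $i\ne j$. Therefore
$$\mathbb E\big[g(u,i)\,g(v,i')\big]=\mathbb E\big[B_iB_{\pi^{-1}(i')}\big]\pm o(1)$$
is at least $\varepsilon/4-o(1)$ if $i'=\pi(i)$, and is $o(1)$ otherwise. Running $O(\varepsilon^{-2}\log n)$ independent trials in parallel, and averaging for every pair $(i,i')$, recovers $\pi$ with high probability and polynomial total memory.

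Now take an instance of the cycle problem. The successor map $\tau$ on oriented edges is a permutation with two orbits in one case and four in the other. Maintain $\rho=\tau^{\ell^k}$ and the minima $\min_{0\le j<\ell^k}\tau^j(i)$. Computing $\rho,\rho^2,\dots,\rho^\ell$ in parallel lets us increase $k$ by one. After $O(\log n/\log\log n)$ phases, every element knows the minimum of its orbit, and we count the orbits. The total is $O((R+1)\log n/\log\log n)=o(\log n)$ rounds, contradicting the conjecture. ∎

## 5 Conclusions and Future Work

Under the 1-vs-2 cycles conjecture, $4/3$ is the approximation threshold for correlation clustering in constantly many rounds of sublinear-memory MPC, and approaching it needs no randomness. The constants in our algorithm grow very quickly with $1/\varepsilon$, and we make no claim of practicality. It remains open to reduce this dependence and to remove the factor $\log^{(r)}n$ from the total memory.

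## References

- [ABJ+24] A. Azarmehr, S. Behnezhad, R. Jayaram, J. Łącki, V. Mirrokni, P. Zhong. Massively parallel minimum spanning tree in general metric spaces. arXiv:2408.06455.
- [ACN08] N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. J. ACM, 2008.
- [AK27] S. Azizeddin, E. Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.
- [BBC04] N. Bansal, A. Blum, S. Chawla. Correlation clustering. Machine Learning, 2004.
- [BCMT22] S. Behnezhad, M. Charikar, W. Ma, L.-Y. Tan. Almost 3-approximate correlation clustering in constant rounds. arXiv:2205.03710.
- [CCL+24] N. Cao, V. Cohen-Addad, E. Lee, S. Li, A. Newman, L. Vogl. Understanding the cluster linear program for correlation clustering. STOC 2024.
- [CCL+25] N. Cao et al. Solving the correlation cluster LP in sublinear time. arXiv:2503.20883.
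- [CDP20] A. Czumaj, P. Davies, M. Parter. Graph sparsification for derandomizing massively parallel computation with low space. arXiv:1912.05390.
- [CDP21] A. Czumaj, P. Davies, M. Parter. Component stability in low-space massively parallel computation. arXiv:2106.01880.
- [CLLN23] V. Cohen-Addad, E. Lee, S. Li, A. Newman. Handling correlated rounding error via preclustering. FOCS 2023.
- [CLM+21] V. Cohen-Addad, S. Lattanzi, S. Mitrović, A. Norouzi-Fard, N. Parotsidis, J. Tarnawski. Correlation clustering in constant many parallel rounds. arXiv:2106.08448.
- [CLP+24] V. Cohen-Addad, D. R. Lolck, M. Pilipczuk, M. Thorup, S. Yan, H. Zhang. Combinatorial correlation clustering. arXiv:2404.05433.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
- [FLZ19] J. Fox, L. M. Lovász, Y. Zhao. A fast new algorithm for weak graph regularity. arXiv:1801.05037.
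- [Gil98] D. Gillman. A Chernoff bound for random walks on expander graphs. SIAM J. Comput., 1998.
- [GKU19] M. Ghaffari, F. Kuhn, J. Uitto. Conditional hardness results for massively parallel computation from distributed lower bounds. FOCS 2019.
- [GS26] D. García-Soriano, A. Schohn. Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829.
- [GSZ11] M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.
- [Ind01] P. Indyk. A small approximately min-wise independent family of hash functions. J. Algorithms, 2001.
- [KRT03] Y. Kohayakawa, V. Rödl, L. Thoma. An optimal algorithm for checking regularity. SIAM J. Comput., 2003.
- [LPS88] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.
- [Mat95] J. Matoušek. Approximations and optimal geometric divide-and-conquer. J. Comput. Syst. Sci., 1995.
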